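# Probabilistic Learning of Uncountable Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Luo, Semukhin and Stephan introduced learners which receive a text and an ω-index, and which output ω-automata telling whether the two match. In this model, Angluin's tell-tale condition guarantees explanatory learnability only after the class has been re-indexed. We ask whether coin tosses can replace the change of indexing.

It is shown that they can. An automatic class satisfies the tell-tale condition if and only if it is explanatorily learnable, in its given indexing, with some probability above 1/2. The optimal probability then has the form $n/(2n-1)$ and is attained by a team of $2n-1$ deterministic learners. Every uncountable automatic class with tell-tales takes each of these values in some indexing.

Vacillatory learning behaves differently. For each bound $k\ge2$ on the number of final hypotheses, the optimal probabilities are dense in $[1/2,1]$, and for $k=2$ they include every rational in this interval. Blind explanatory and vacillatory learners gain nothing from coin tosses.

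## 1 Introduction

In Gold's model of inductive inference [8], a learner reads an enumeration of a language and has to converge to a finite name for it. This confines the model to countable classes. Jain, Luo, Semukhin and Stephan [10] lifted the restriction by naming languages with infinite strings. Their learner reads an index $\alpha$ alongside a text and outputs ω-automata. Almost all of these must accept $\alpha$ if it names the language of the text, and reject $\alpha$ otherwise. An explanatory (**Ex**) learner must settle on one automaton, while a vacillatory ($\mathbf{FEx}_k$) learner may keep alternating among $k$ of them.

Among the results of [10], explanatory learning is the exception. An automatic class with Angluin's tell-tale condition is vacillatorily learnable in every automatic indexing, but may need a new indexing to be explanatorily learnable. Here the index is part of the input, so a new indexing means that somebody has to supply the learner with additional information. We ask whether a learner which tosses coins can manage with the index it is given.

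A single coin toss answers correctly with probability 1/2. We show that the tell-tale condition is exactly what is needed to do better, and we find all possible optimal probabilities. The positive result uses a feature special to this model: an automaton can be complemented. A hypothesis which the learner has abandoned may be right or wrong, but together with its complement it supplies exactly one correct vote.

Probabilistic and team learning have been studied extensively for countable classes; see the survey [2]. For explanatory learning of functions, probabilities above 1/2 add no power (Pitt [15]). For learning from text the corresponding threshold is 2/3, and the next one is 5/8 (Jain and Sharma [12]). The numbers $n/(2n-1)$ are known from finite learning, which allows no mind changes (Freivalds [7]; see [6] for teams). Here they arise with unboundedly many mind changes, for a fixed class.

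For classical learning with two final grammars, Jain and Sharma [11] showed that a team with success ratio above 5/6 can be replaced by one learner. In the present model, once two final hypotheses are allowed, every increase of the required probability within $[1/2,1]$ reduces the learning power. Dense hierarchies were previously found by Meyer [14] under monotonicity constraints. Ours comes from cuts in finite graphs. The results are collected below.

| Criterion | Class | Optimal probabilities | Results |
|---|---|---|---|
| **Ex**, $\mathbf{FEx}_k$ | Not ATTC | $1/2$ | 3.2 |
| **Ex** | ATTC, countable | $1$ | [10] |
| **Ex** | ATTC, uncountable | Exactly $1,\frac23,\frac35,\frac47,\dots$ | 3.4, 5.1 |
| $\mathbf{FEx}_k$, $k\ge2$ | ATTC | Dense in $[1/2,1]$ | 6.1 |
| $\mathbf{FEx}_2$ | ATTC | Include all rationals in $(1/2,1]$ | 6.3 |
| **BlindEx**, **BlindFEx** | Any | $1/2$ or $1$ | 7.1 |

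ATTC abbreviates Angluin's tell-tale condition. In the third row, each single class takes all the listed values as its indexing varies. In the next two rows the class varies too, and we leave open whether irrational values occur.

## 2 Preliminaries

An *automaton* is a deterministic Muller automaton, identified with its code. We fix an automaton $Z$ which rejects everything. The convolution $\alpha\otimes\beta$ pairs two ω-strings letter by letter; finite strings are first padded with $\#^\omega$. A relation is *automatic* if an automaton recognizes its convolution. Automatic relations are effectively closed under first-order definitions (see [10]).

An *automatic indexing* $\mathcal I=\{L_\alpha\}_{\alpha\in I}$ of a class $\mathcal L$ has an automatic set $I$ of ω-strings as indices and an automatic membership relation. All indexings below are automatic. A *text* for $L$ is an infinite sequence which lists exactly the members of $L$, with repetitions and pauses $\#$ allowed. A finite $D\subseteq L$ is a *tell-tale* for $L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. *Angluin's tell-tale condition* [3] says that every member of $\mathcal L$ has a tell-tale.

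**Definition 2.1** (Jain, Luo, Semukhin and Stephan [10])**.** An *input* is a pair $x=(\alpha,T)$, where $\alpha\in I$ and $T$ is a text for a member of $\mathcal L$. An automaton $A$ is *correct* for $x$ if
$$A\text{ accepts }\alpha\iff T\text{ is a text for }L_\alpha .$$
A *learner* is a Turing machine which reads an input and outputs a sequence of automata. It is *blind* if it does not read $\alpha$. A run *succeeds*

1) for **BC**, if almost all outputs are correct;
2) for $\mathbf{FEx}_k$, if almost all outputs lie in a set of at most $k$ correct automata;
3) for **FEx**, if it succeeds for some $\mathbf{FEx}_k$.

**Ex** means $\mathbf{FEx}_1$. A learner *learns* $\mathcal I$ if it succeeds on every input.

**Definition 2.2.** A *probabilistic learner* also reads a tape of fair coin tosses. It learns $\mathcal I$ *with probability* $p$ if it succeeds with probability at least $p$ on every input. An $[m,n]$-*team* consists of $n$ deterministic learners, at least $m$ of which succeed on each input.

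Let $\pi_k(\mathcal I)$ be the supremum of the probabilities with which $\mathcal I$ is $\mathbf{FEx}_k$-learnable. The *vacillation level* of $\mathcal I$ is the least $k$ for which it is deterministically $\mathbf{FEx}_k$-learnable.

Always $\pi_k(\mathcal I)\ge1/2$. Following a random member of an $[m,n]$-team gives probability $m/n$.

**Fact 2.3** ([10, Theorems 3.1, 4.1, 5.2])**.** *Let an automatic class $\mathcal L$ satisfy the tell-tale condition.*

1) *Every indexing of $\mathcal L$ has a finite vacillation level.*
2) *Some indexing of $\mathcal L$ is* **Ex***-learnable.*
3) *If $\mathcal L$ is countable, then every indexing of $\mathcal L$ has a blind* **Ex***-learner.*

The *conjecture at time* $t$ is the last automaton output within $t$ steps, or $Z$ if there is none. For a probabilistic learner and a set $F$ of automata, let $E_{F,s,t}(x)$ be the event that on input $x$ all conjectures at times $s,\dots,t$ lie in $F$. Put
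$$E_{F,s}(x)=\bigcap_{t\ge s}E_{F,s,t}(x).$$
We give the inputs the product topology. The event $E_{F,s,t}(x)$ is locally constant in $x$. Hence $x\mapsto\Pr E_{F,s}(x)$ is upper semicontinuous, that is, the sets $\{x:\Pr E_{F,s}(x)\ge q\}$ are closed.

## 3 Explanatory Learning

We first turn a vacillating learner into a team in which a majority converges correctly. We then show that every probabilistic explanatory learner with success probability above 1/2 can be replaced by such a team without loss.

**Theorem 3.1.** *Every $\mathbf{FEx}_k$-learnable indexing is* **Ex***-learnable by a $[k,2k-1]$-team.*

*Proof.* We use a latest appearance record [9]. Precede the conjectures of the given learner by $k$ distinct automata. At time $t$, let $h_1(t),\dots,h_k(t)$ be the $k$ most recently used distinct automata, the most recent first. The first $k$ members of the team output these automata, sorted by their codes. The other $k-1$ members output the complements of $h_2(t),\dots,h_k(t)$, respectively.

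Suppose that on some input exactly $j$ automata are conjectured infinitely often. Then $1\le j\le k$, and all $j$ are correct. Eventually they occupy the first $j$ places of the record, and $h_{j+1},\dots,h_k$ stop changing. So the first $k$ members converge, and $j$ of them have these correct automata as limits. For each $i>j$, one further member converges to $h_i$ and another to its complement. Exactly one of the two is correct. Thus at least $j+(k-j)=k$ members succeed. □

**Theorem 3.2.** *If a probabilistic learner succeeds for* **BC** *with probability above 1/2 on every input, then the class satisfies the tell-tale condition.*

*Proof.* This is a locking sequence argument [3, 4]. Fix $\alpha\in I$, and let $F$ be the set of automata accepting $\alpha$. For $s\in\omega$ and rational $q>1/2$, consider the closed set
$$\{T:\Pr E_{F,s}(\alpha,T)\ge q\}.$$
These sets cover the texts for $L_\alpha$ and contain no text for another member of the class. The texts for $L_\alpha$ form a Polish space. By Baire's theorem, there is an initial segment $\tau$ of such a text such that one of the sets contains all texts for $L_\alpha$ extending $\tau$.

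Let $L'\in\mathcal L$ satisfy $\mathrm{content}(\tau)\subseteq L'\subseteq L_\alpha$. A text for $L'$ extending $\tau$ is a limit of texts for $L_\alpha$ extending $\tau$. It therefore lies in the same closed set, and so $L'=L_\alpha$. □

The next proof rounds probabilities to numbers of learners, in the spirit of the simulations in [6, 15].

**Theorem 3.3.** *Let $n\ge1$. If $\mathcal I$ is* **Ex***-learnable with probability $p>\frac{n+1}{2n+1}$, then it is* **Ex***-learnable by an $[n,2n-1]$-team.*

*Proof.* Fix a rational $u$ with $\frac1{2n+1}<u<\frac p{n+1}$. Given an input $x$, let $\mu(A)$ be the probability that the learner converges to $A$, divided by $u$. The total weight $|\mu|$ is less than $2n+1$, and the correct automata have weight greater than $n+1$. Let $r$ be the largest integer with $|\mu|>n+1+r$. Then $0\le r<n$, and
$$\text{the incorrect automata have total $\mu$-weight less than } r+1.\tag{1}$$

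A *weighting* is a finitely supported function $\nu$ from automata to nonnegative rationals. It is *valid* if $\nu(A)<\mu(A)$ for all $A$ in its support. Equivalently, it has a *certificate*: a number $s$ and rationals $q_A>\nu(A)$ such that $\Pr E_{\{A\},s,t}(x)\ge uq_A$ for all $t\ge s$ and all $A$ in the support.

A false certificate is refuted after finitely many steps. So a learner can search for a valid weighting with a given decidable property. It runs through all pairs of such a weighting and an alleged certificate, moving on when the current pair is refuted. If a valid weighting with the property exists, the search converges to one.

All members of the team run the same $n$ searches. The first looks for a valid $\nu_0$ of total weight $n+1$. For $1\le j<n$, search $j$ looks for a valid $\nu_j\ge\nu_{j-1}$ of total weight $n+1+j$, and restarts whenever the guess for $\nu_{j-1}$ changes. A valid weighting can be increased to a valid one of any larger rational weight below $|\mu|$. Hence the searches for $\nu_0,\dots,\nu_r$ converge.

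For an ω-string $\beta$, let $a_j(\beta)$ be the $\nu_j$-weight of the automata accepting $\beta$. Let $b_j(\beta)$ be the number of positive integers strictly below $a_j(\beta)$. Then $0\le b_0\le n$. Also $b_j-b_{j-1}\in\{0,1\}$, because $0\le a_j-a_{j-1}\le1$. Using the current guesses, the $2n-1$ members output automata for the sets
$$\{\beta:b_0(\beta)\ge i\}\quad(1\le i\le n),\qquad \{\beta:b_j(\beta)>b_{j-1}(\beta)\}\quad(1\le j<n).$$
Each is computed as a Boolean combination from the weightings occurring in its definition. So the first $n+r$ members converge, and exactly $b_r(\alpha)$ of their limits accept the given index $\alpha$.

If $\alpha$ matches the text, then (1) gives $a_r(\alpha)>n$, so at least $n$ of these limits accept $\alpha$. Otherwise (1) gives $a_r(\alpha)<r+1$, so at most $r$ accept and at least $n$ reject. □

**Corollary 3.4.** *For every automatic indexing $\mathcal I$ of a class $\mathcal L$, the following are equivalent:*

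1) *$\mathcal L$ satisfies the tell-tale condition.*
2) *$\pi_1(\mathcal I)>1/2$.*
3) *For some $n$, we have $\pi_1(\mathcal I)=\frac n{2n-1}$, and an $[n,2n-1]$-team* **Ex***-learns $\mathcal I$.*

*The number $n$ is at most the vacillation level of $\mathcal I$.*

*Proof.* Fact 2.3 and Theorem 3.1 give 1) ⇒ 2) and the bound on $n$. For 2) ⇒ 3), choose $n$ with $\frac{n+1}{2n+1}<\pi_1(\mathcal I)\le\frac n{2n-1}$ and apply Theorem 3.3. Theorem 3.2 gives 3) ⇒ 1). □

## 4 Patterns and Their Values

This section constructs indexings for which every $\pi_k$ is the value of a finite linear program. The construction is a nested version of the one which separates the vacillation levels in [10, Theorem 3.3].

**Definition 4.1.** 1) A *pattern* $\Pi$ consists of a finite nonempty set $\Lambda$, partitions $P_0=\{\Lambda\},P_1,\dots,P_d$ of $\Lambda$, each refining or equal to the previous one, and distinct blocks $X_{i,+},X_{i,-}\in P_i$ for $1\le i\le d$. Put $X_{0,+}=\Lambda$.

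2) The *tests* are $(0,+)$ and the pairs $(i,\pm)$ with $1\le i\le d$. The first component is the *depth*. A test $w$ lies *below* $v$ if it has greater depth and $X_w\subseteq X_v$.

3) A set $G$ of tests is *$k$-feasible* if there are sets $N_v$ of *names*, for $v\in G$, such that

- $1\le|N_v|\le k$,
- $N_w\subseteq N_v$ whenever $w$ lies below $v$,
- $N_{i,+}\cap N_{i,-}=\emptyset$ whenever both tests are in $G$.

4) The *value* $\mathrm{val}_k(\Pi)$ is the largest $p$ for which some random $k$-feasible set contains each test with probability at least $p$.

The tests of either sign form a feasible set, so the value is at least 1/2.

A *move of depth* $i$ is a pair $(i,\rho)$, where $\rho:\Lambda\to\Lambda$ maps each block of $P_i$ onto a single element of that block. Let $C$ be the alphabet of all moves. The *depth* of $\gamma=(i_0,\rho_0)(i_1,\rho_1)\ldots\in C^\omega$ is $\liminf_s i_s$. A *thread* of $\gamma$ is an $\ell\in\Lambda^\omega$ with
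$$\ell(s)=\rho_s(\ell(s+1))\quad\text{for all }s.$$

Let $\gamma$ have depth $i$, and suppose that $i_s\ge i$ for all $s\ge s_0$. From $s_0$ on, the moves map each block of $P_i$ into itself, so every thread stays in one block $X$. Whenever $s\ge s_0$ and $i_s=i$, the letter $\ell(s)$ must be the element of $\rho_s(X)$, and this determines all earlier letters. These requirements are compatible, since going back from a later such position keeps us in $X$ down to $s_0$. So each block of $P_i$ has exactly one thread. For a test $v$ of depth $i$, let $\ell_{\gamma,v}$ be the thread of $X_v$. For fixed $i$ and $s_0$, it depends continuously on $\gamma$.

**Definition 4.2.** An indexing *contains* $\Pi$ if there are continuous maps $\iota$ from $C^\omega$ to $I$ and $T$ from $C^\omega\times\Lambda^\omega$ to texts with the following property. If $\gamma$ and a test $v$ have the same depth, then $T(\gamma,\ell_{\gamma,v})$ is a text for a member of the class, and this member is $L_{\iota(\gamma)}$ exactly when $v$ has sign $+$.

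**Theorem 4.3.** *If $\mathcal I$ contains $\Pi$, then $\pi_k(\mathcal I)\le\mathrm{val}_k(\Pi)$ for all $k$.*

*Proof.* Fix a learner which $\mathbf{FEx}_k$-learns $\mathcal I$ with probability $p$. We run it on all inputs with the same coin tosses. Let $\mathit{Inf}(x)$ be the random set of automata conjectured infinitely often on $x$. We need the following lemma.

**Lemma 4.4.** *Let $y\mapsto x(y)$ be a continuous map from a Polish space to the inputs, and let $\varepsilon>0$. Then comeagre many $y$ have a neighbourhood $U$ such that every input $x'$ in the closure of $x(U)$ satisfies*
$$\Pr\big[\text{the run on }x(y)\text{ succeeds and }\mathit{Inf}(x')\not\subseteq\mathit{Inf}(x(y))\big]\le\varepsilon .$$

*Proof of Lemma 4.4.* An upper semicontinuous function has comeagre many points of continuity. Let $y$ be a point of continuity of all the functions $\Pr E_{F,s}(x(\cdot))$ with $F$ finite.

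Fix $F$, $s$ and $\theta>0$, and omit $F,s$ from the notation. Choose $t$ with $\Pr E_t(x(y))<\Pr E(x(y))+\theta/2$. For all $y'$ in a small neighbourhood $U$ of $y$, we have $E_t(x(y'))=E_t(x(y))$ and $\Pr E(x(y'))>\Pr E(x(y))-\theta/2$. Both $E(x(y))$ and $E(x(y'))$ lie in $E_t(x(y))$, so
$$\Pr\big(E(x(y))\setminus E(x(y'))\big)\le\theta.$$
Let $x'$ be in the closure of $x(U)$. For each $t'$ there is $y'\in U$ with $E_{t'}(x')=E_{t'}(x(y'))\supseteq E(x(y'))$. Letting $t'\to\infty$ gives
$$\Pr\big(E(x(y))\setminus E(x')\big)\le\theta.\tag{2}$$

Every successful run on $x(y)$ lies in some $E_{F,s}(x(y))$ with $F=\mathit{Inf}(x(y))$ finite. Finitely many pairs $(F,s)$, say $c\ge1$, account in this way for all successful runs except a set of probability $\varepsilon/2$. Apply (2) to these pairs with $\theta=\varepsilon/(2c)$, and intersect the neighbourhoods. Since $\mathit{Inf}(x')\subseteq F$ holds on $E_{F,s}(x')$, the lemma follows.

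We now choose strings $\sigma_0\subseteq\dots\subseteq\sigma_{d+1}$ over $C$ and sequences $\gamma_0,\dots,\gamma_d$, starting with the empty $\sigma_0$. Let $Y_i$ consist of all $\gamma\supset\sigma_i$ of depth $i$ which have no move of depth less than $i$ after $\sigma_i$. This is a nonempty $G_\delta$ set. For each test $v$ of depth $i$, the map
$$x_v(\gamma)=\big(\iota(\gamma),T(\gamma,\ell_{\gamma,v})\big)$$
is continuous on $Y_i$. Choose a point $\gamma_i\in Y_i$ and a neighbourhood $U_i$ which satisfy Lemma 4.4 for all these $v$. We may take $U_i=\{\gamma\in Y_i:\gamma\supset\sigma_{i+1}\}$ with $\sigma_i\subseteq\sigma_{i+1}\subset\gamma_i$. Put $z_v=x_v(\gamma_i)$.

Suppose that $w$, of depth $j$, lies below $v$, of depth $i$. We claim that $z_w$ is in the closure of $x_v(U_i)$. Let $\ell=\ell_{\gamma_j,w}$. For large $s$ we have $\ell(s)\in X_v$. Let $\gamma'$ consist of the first $s$ moves of $\gamma_j$, followed by $(i,\rho)^\omega$, where $\rho(X_v)=\{\ell(s)\}$. For large $s$ we have $\gamma'\in U_i$, and $\ell_{\gamma',v}$ agrees with $\ell$ up to position $s$. The claim follows from the continuity of $\iota$ and $T$.

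Let $G$ be the random set of tests $v$ for which the run on $z_v$ succeeds, and put $N_v=\mathit{Inf}(z_v)$. Then $1\le|N_v|\le k$ for $v\in G$. Two tests in $G$ of the same depth have the same index and require opposite answers, so their name sets are disjoint. If there are $g$ tests, the claim shows that all required inclusions hold outside an event of probability $g^2\varepsilon$. Replacing $G$ by $\emptyset$ on that event gives $\mathrm{val}_k(\Pi)\ge p-g^2\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. □

**Theorem 4.5.** *For every pattern $\Pi$ there is an indexing $\mathcal I$ of an inclusion-free class such that $\pi_k(\mathcal I)=\mathrm{val}_k(\Pi)$ for all $k$.*

*Proof.* The indices are the strings $b\gamma$ with $\gamma\in C^\omega$ such that $v=(\mathrm{depth}(\gamma),b)$ is a test. The language of $b\gamma$ is the set of finite prefixes of $\gamma\otimes\ell_{\gamma,v}$. Depths and threads are given by automatic conditions, so the indexing is automatic. It contains $\Pi$: take $\iota(\gamma)={+}\gamma$, and let $T(\gamma,\ell)$ list the prefixes of $\gamma\otimes\ell$. Hence $\pi_k\le\mathrm{val}_k$.

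For the converse, let $G$ be $k$-feasible and choose $h_v\in N_v$ for each $v\in G$. For a name $h$, let $A_h$ accept $b\gamma$ if and only if the test $v=(\mathrm{depth}(\gamma),b)$ is in $G$ and $h\in N_v$.

On the index $b\gamma$, a learner $\mathcal M_G$ recovers from the text, letter by letter, the string $\gamma'\otimes\ell$ whose prefixes are listed. If it finds that $\gamma'\ne\gamma$, it outputs $Z$ forever, which is correct. Otherwise, at position $s$ it outputs $A_{h_w}$ if some $w\in G$ of depth $i_s$ has $\ell(s)\in X_w$. If there is no such $w$, it repeats its conjecture.

Suppose that $\gamma'=\gamma$ and $\ell=\ell_{\gamma,v}$ with $v\in G$. Then $v$ is used infinitely often, and eventually only $v$ and tests below $v$ are used. So almost all outputs have the form $A_h$ with $h\in N_v$. These automata accept $b\gamma$ if $b$ is the sign of $v$, and reject it otherwise, by disjointness. Thus $\mathcal M_G$ succeeds.

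The linear program defining $\mathrm{val}_k(\Pi)$ has a rational optimal solution. Drawing $G$ from it and running $\mathcal M_G$ gives the required learner. □

The following patterns suffice for all our applications. A colouring *cuts* an edge if its two ends get different colours.

**Definition 4.6.** Let $m\ge0$, and let $H$ be a finite graph with vertex set $V\neq\emptyset$ and edges $e_1,e_2,\dots$.

1) The pattern $\Pi(m,H)$ has $\Lambda=\{1,\dots,m\}\sqcup V$. For $1\le i\le m$, the blocks of $P_i$ are $\{1\},\dots,\{i\}$ and $X_{i,+}=\Lambda\setminus\{1,\dots,i\}$, and we put $X_{i,-}=\{i\}$. For each edge $e_j$, the partition $P_{m+j}$ consists of singletons, and the blocks $X_{m+j,\pm}$ are the two ends of $e_j$.

2) A *$k$-plan* is a set $S\subseteq\{0,\dots,m\}$ with $|S|\le k$, together with a colouring $c$ of $V$. The available colours are $1,\dots,k+1-|S|$ if $S\ne\emptyset$, and all positive integers if $S=\emptyset$.

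**Lemma 4.7.** *Let $1/2\le p\le1$. Then $\mathrm{val}_k(\Pi(m,H))\ge p$ if and only if there is a random $k$-plan with*
$$\Pr[0\in S]\ge p,\qquad\Pr[i\in S]\ge2p-1,\qquad\Pr[c\text{ cuts }e]\ge2p-1$$
*for all $1\le i\le m$ and all edges $e$.*

*Proof.* Let $G$ be $k$-feasible. Call a depth *complete* if all its tests are in $G$, and let $S$ be the set of complete depths up to $m$. If $i<j$ are in $S$, then $N_{j,+}$ and $N_{j,-}$ are disjoint nonempty subsets of $N_{i,+}$. Hence $|S|\le k$, and if $S\ne\emptyset$, then $N_{\max S,+}$ has at most $k+1-|S|$ elements. In that case we use its elements as colours.

For a vertex $a$, consider the tests in $G$ of depth above $m$ with block $\{a\}$. Colour $a$ with a name of the deepest one, or with any available colour if there is none. This name belongs to all those tests, and to $N_{\max S,+}$ if $S\ne\emptyset$. After renaming colours we have a plan which cuts every edge of complete depth. If each test is in a random $G$ with probability at least $p$, then each positive depth is complete with probability at least $2p-1$. This proves one direction.

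Conversely, given a plan, extend $c$ to $\Lambda$. Each $i\in S\setminus\{0\}$ gets a new colour of its own, and the other elements of $\{1,\dots,m\}$ get colour 1. Put $N_v=c(X_v)$. Call a depth *good* if it is in $S$ or is the depth of a cut edge. Let $G$ contain all tests of good depth, and one test of every other positive depth. This test must have sign $-$ if $0\notin S$, and may have either sign if $0\in S$.

The set $G$ is $k$-feasible. Inclusion and disjointness hold by construction. If $0\in S$, at most $k$ colours are used altogether. If $0\notin S$, every test in $G$ whose block is not a singleton has the form $(i,+)$ with $i\in S$. Its block misses the colour of $i$, one of at most $k+1$ colours.

It remains to choose the free signs. Fix $i\ge1$. Let $q_0$ and $q_1$ be the probabilities that $i$ is not good and $0\notin S$, respectively $0\in S$. Then $q_0\le1-p$ and $q_0+q_1\le2(1-p)$. Within the second event, omit $(i,-)$ with total probability $\min\{q_1,1-p\}$, and omit $(i,+)$ on the rest. Each test is then omitted with probability at most $1-p$. □

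## 5 Dependence on the Indexing

By Corollary 3.4, an indexing of vacillation level $k$ has $\pi_1=n/(2n-1)$, where either $n=k=1$ or $2\le n\le k$. By Fact 2.3, the first case occurs for every automatic class with tell-tales, and it is the only case for countable ones. Each uncountable one realizes all the other cases as well.

**Theorem 5.1.** *Let $\mathcal L$ be an uncountable automatic class which satisfies the tell-tale condition, and let $2\le n\le k$. Then $\mathcal L$ has an indexing $\mathcal I$ of vacillation level $k$ with $\pi_1(\mathcal I)=\frac n{2n-1}$.*

*Proof.* We first find a convenient subclass, adapting the state annotation of [10, Theorem 4.1]. Let $M$ be an automaton for the membership relation of some indexing of $\mathcal L$. Let $z=\alpha\otimes\kappa$, where $\alpha$ is any ω-string over the index alphabet and $\kappa$ is any sequence of sets of states. Put
$$K_z=\{y:\text{the state of $M$ after $|y|$ letters of } y\otimes\alpha\text{ is in }\kappa(|y|)\}.$$
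The relation $y\in K_z$ is automatic and depends only on $|y|+1$ letters of $z$. Every $L_\alpha\in\mathcal L$ has this form: let $\kappa(s)$ be the set of states from which $M$ accepts $\#^\omega\otimes\alpha(s)\alpha(s+1)\ldots$. For $L\in\mathcal L$ the set $\{z:K_z=L\}$ is closed, so it has a lexicographically least member.

For finite $D$, let $J_D$ be the set of these least members for those $L\in\mathcal L$ which have $D$ as a tell-tale. It is first-order definable, hence automatic. Fix $D$ such that $J_D$ is uncountable. The set $J_D$ is a finite union of sets $UV^\omega$. If all words of $V$ commute, then $V^\omega$ has at most one element. Thus $J_D\supseteq u\{ww',w'w\}^\omega$ for some $u$ and some noncommuting $w,w'$.

For any finite nonempty $\Lambda$ we therefore get distinct words $u_a$, $a\in\Lambda$, of a common length $r\geq1$, such that the languages
$$W_\ell=K_{u\,u_{\ell(0)}u_{\ell(1)}\cdots}\qquad(\ell\in\Lambda^\omega)$$
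are distinct members of $\mathcal L$ with the common tell-tale $D$.

Given a pattern on $\Lambda$, we add indices to an indexing of $\mathcal L$ as follows. For $\gamma\in C^\omega$ of depth $i$, let $\iota(\gamma)$ be $\gamma$ with each letter repeated $r$ times, written in a fresh alphabet. It names $W_\ell$, where $\ell=\ell_{\gamma,(i,+)}$. The result is automatic, since a nondeterministic automaton can guess and verify $\ell$ and compare it with $u\,u_{\ell(0)}\cdots$ at a bounded delay. It contains the pattern: let entry $j$ of $T(\gamma,\ell)$ be the $j$-th string if that string lies in $W_\ell$, and $\#$ otherwise.

Next we describe a learner $\mathcal M$ for the index $\iota(\gamma)$ and a text for $L\in\mathcal L$. It starts with the conjecture $Z$ and waits for $D$ to appear. It then keeps computing the clopen set of all $\ell$ such that $W_\ell$ contains the data seen so far. As $D$ is a tell-tale, these sets decrease to $\{\ell:W_\ell=L\}$. By compactness, either they become empty, or they reveal the unique such $\ell$ letter by letter.

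If they become empty, or $\ell$ turns out not to be a thread of $\gamma$, then $\mathcal M$ outputs $Z$ forever. Otherwise, on finding $\ell(s)$, it outputs $A_{\ell(s)}$, where $A_a$ accepts $\iota(\gamma)$ if and only if $a\in X_{\mathrm{depth}(\gamma),+}$. If $\mathcal M$ ends with $Z$, it is correct. In the remaining case, $\ell$ is a thread and eventually stays in one block of $P_{\mathrm{depth}(\gamma)}$, so almost all outputs are correct. Hence $\mathcal M$ succeeds for $\mathbf{FEx}_{|\Lambda|}$ on the new indices.

Now start with an **Ex**-learnable indexing of $\mathcal L$, and obtain $\mathcal I$ by adding indices for two patterns:

- $\Pi_1=\Pi(n-1,H_1)$, where $H_1$ is a single vertex;
- $\Pi_2=\Pi(0,H_2)$, where $H_2$ is the complete graph on $k$ vertices.

The first letter of an index shows to which part it belongs. The two sets $\Lambda$ have sizes $n$ and $k$, so $\mathcal I$ is $\mathbf{FEx}_k$-learnable. Since $k-1$ colours cannot cut all edges of $H_2$, Lemma 4.7 gives $\mathrm{val}_{k-1}(\Pi_2)<1$. By Theorem 4.3, the vacillation level is $k$.

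A 1-plan has $|S|\le1$. By Lemma 4.7, $p=\mathrm{val}_1(\Pi_1)$ therefore satisfies $p+(n-1)(2p-1)\le1$. Hence $\pi_1(\mathcal I)\le\frac n{2n-1}$. On the indices for $\Pi_1$, the team from the proof of Theorem 3.1 attains this bound.

On the indices for $\Pi_2$, it suffices to give a $[2,3]$-team. Take $\mathcal M$ and two learners which conjecture $Z$ whenever $\mathcal M$ does. At other times, one conjectures a fixed automaton accepting everything, and the other a fixed automaton accepting exactly the $\iota(\gamma)$ with $\gamma$ of depth 0. If $\mathcal M$ ends with $Z$, all three succeed. Otherwise $\ell$ is a thread. If $\gamma$ has depth 0, the index is right and the two new learners succeed. If it has positive depth, then $\ell$ is eventually constant, so $\mathcal M$ converges correctly, and so does exactly one of the other two. □

## 6 Vacillatory Learning

With two or more final hypotheses, the graph in $\Pi(m,H)$ lets us adjust the value in arbitrarily small steps. We use three known facts about graphs.

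- (G1) In a $D$-regular graph with least adjacency eigenvalue $\lambda$, a 2-colouring cuts at most the fraction $(1-\lambda/D)/2$ of the edges. This follows by evaluating the adjacency form at a $\pm1$ vector.
- (G2) For each prime $P\equiv1\pmod4$ there are $(P+1)$-regular finite graphs of arbitrarily large girth with $\lambda\ge-2\sqrt P$ [13].
- (G3) Let $j$ be even with $d/2<j\le d$. The graph on $\{0,1\}^d$ joining strings at Hamming distance $j$ has $\lambda/D=1-2j/d$ ([5, Corollary 1.3]; see also [1]).

**Theorem 6.1.** *Let $k\ge2$ and $1/2\le p_0<p_1\le1$. Then some indexing $\mathcal I$ of an inclusion-free class satisfies $p_0<\pi_k(\mathcal I)<p_1$.*

*Proof.* By Theorem 4.5, it suffices to find a pattern with such a value. Write
$$\delta(m,H)=2\,\mathrm{val}_k(\Pi(m,H))-1,\qquad\Delta(m,\eta)=\frac{2k-1}{2m+1+2/\eta}.$$

**Lemma 6.2.** *Let $H$ have at least one edge, and let $1/2\le\eta\le1$.*

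a) *If no 2-colouring cuts more than the fraction $\eta$ of the edges, then $\delta(m,H)\le\Delta(m,\eta)$.*

b) *If some random 2-colouring cuts each edge with probability at least $\eta$, then $\delta(m,H)\ge\min\{\eta,\Delta(m,\eta)\}$.*

c) *Adding an edge between two vertices at distance at least $R\geq1$ decreases $\delta(m,H)$ by at most $1/R$.*

*Proof of Lemma 6.2.* We use Lemma 4.7 throughout. For $\delta=2p-1$, the inequality $\delta\le\Delta(m,\eta)$ is equivalent to
$$p+m\delta+\delta/\eta\le k.\tag{3}$$

For a), let a plan cut the fraction $\varphi$ of the edges. If $|S|=k$, then $\varphi=0$. If $|S|=k-1$, then $S\ne\emptyset$ and only two colours are available, so $\varphi\le\eta$. If $|S|\le k-2$, we use $\varphi/\eta\le2$. In each case $|S|+\varphi/\eta\le k$. Taking expectations gives (3).

For b), let $\delta=2p-1$ be the stated minimum. The vector $(p,\delta,\dots,\delta,\delta/\eta)$ lies in $[0,1]^{m+2}$ and has sum at most $k$. The polytope of such vectors has integral vertices, so this vector is the mean of a random 0–1 vector with at most $k$ ones. Let the first $m+1$ coordinates determine $S$. If the last coordinate is 1, at least two colours are available, and we use the random 2-colouring, drawn independently. Otherwise we use a constant colouring.

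For c), take an optimal random plan for $H$, and let $ab$ be the new edge. Suppose that at least two colours are available and $c(a)=c(b)$. Choose a radius uniformly from $\{0,\dots,R-1\}$, and interchange $c(a)$ with another available colour on the ball of that radius around $a$ in $H$. Now $ab$ is cut. An old edge is affected only if it leaves the ball, which happens for at most one radius. So its probability of being cut drops by at most $1/R$. The new edge is cut whenever at least two colours are available. This has probability at least $\delta(m,H)$, because it is necessary for cutting an old edge. The lemma follows.

Choose $\delta$ and an integer $R\ge1$ with $2p_0-1<\delta-1/R$ and $\delta<2p_1-1$. Since $\Delta(0,1)\ge1$ and $\Delta(m,1)\to0$, there is $m$ with
$$\Delta(m+1,1)<\delta\le\Delta(m,1).$$
As $\Delta(m,1/2)=\Delta(m+1,1)$, some $\eta\in(1/2,1]$ has $\Delta(m,\eta)<\delta$. By (G1) and (G2), there is a graph $H$ of girth greater than $R$ in which no 2-colouring cuts more than the fraction $\eta$ of the edges.

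Let $H_j$ consist of all vertices of $H$ and its first $j$ edges. Part b), applied with parameter 1, gives $\delta(m,H_1)\ge\delta$. Part a) gives $\delta(m,H)<\delta$. Take the first $j$ with $\delta(m,H_j)<\delta$. By the girth condition, the ends of the $j$-th edge have distance at least $R$ in $H_{j-1}$. So part c) gives $\delta(m,H_j)\ge\delta-1/R$, and $\Pi(m,H_j)$ is the required pattern. □

**Theorem 6.3.** *Every rational $p\in[1/2,1]$ equals $\pi_2(\mathcal I)$ for some indexing $\mathcal I$.*

*Proof.* For $p=1/2$, apply Theorem 3.2 to the class of all unary languages. For $p>1/2$, we find a pattern of value $p$, with $k=2$, and apply Theorem 4.5.

Given a rational $\eta\in(1/2,1]$, let $H^\eta$ be the graph in (G3) with $j/d=\eta$. By (G1), no 2-colouring cuts more than the fraction $\eta$ of its edges. Colouring by a random coordinate cuts each edge with probability $\eta$.

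Suppose that $p\le4/5$, and put $\delta=2p-1\le3/5$. Write $3/\delta=2m+1+2y$ with an integer $m\ge1$ and a rational $y\in[1,2)$, and put $\eta=1/y$. Then $\Delta(m,\eta)=\delta$, and $\delta\le\eta$ because $y\le2m+1$. By Lemma 6.2, $\Pi(m,H^\eta)$ has value $p$.

Suppose that $p>4/5$. Put $\eta=3-2/p\in(1/2,1]$ and consider $\Pi(0,H^\eta)$. A plan with $S=\{0\}$ has two colours, and a plan with $S=\emptyset$ can cut all edges. So if $\Pr[0\in S]=q$, the largest probability with which every edge can be cut is $1-q(1-\eta)$. By Lemma 4.7, the value is the largest $p'$ with $1-p'(1-\eta)\ge2p'-1$. This is $2/(3-\eta)=p$. □

## 7 Blind Learning

The learners constructed above read the index. One might hope that a blind learner could instead put a random fingerprint of the text into its automata. For uncountable classes this fails, even if the advantage over 1/2 may depend on the input.

**Theorem 7.1.** *If a blind probabilistic learner succeeds for* **FEx** *with probability above 1/2 on every input, then the indexing has a blind deterministic* **Ex***-learner.*

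*Proof.* For $L\in\mathcal L$, fix an index $\alpha$ and a text $T$. There are a finite set $F_L$ of automata accepting $\alpha$ and a number $s$ with $\Pr E_{F_L,s}(\alpha,T)>1/2$. Let $\beta$ be an index of another language. The learner has the same runs on $(\beta,T)$, and those which succeed there have probability above 1/2. One of them lies in $E_{F_L,s}(\alpha,T)$, so some member of $F_L$ rejects $\beta$.

Hence $L\mapsto F_L$ is one-to-one, and $\mathcal L$ is countable. It satisfies the tell-tale condition by Theorem 3.2, and Fact 2.3 provides the learner. □
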